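# Compressed solving of diffusion problems with rough coefficients: how many adaptive rounds are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of the solution to $-\operatorname{div}(A\nabla u)=f$ on the unit cube of $\mathbb R^d$, $d\ge2$, from $n$ linear measurements of $(A,f)$ taken in $R$ adaptive rounds. The matrix $A$ is symmetric and measurable, with contrast at most $\kappa>1$. The load $f$ is bounded, and $u$ can be approximated at rate $r\le1/d$ by linear finite elements on bisection meshes. We prove that the best worst-case rate of a randomized method lies between $r(1-\theta_+^{\lfloor R/2\rfloor})$ and $r(1-\theta_-^R)$, with $\theta_\pm\in(0,1)$. Hence no fixed number of rounds attains the rate $r$. To attain it up to logarithmic factors, order $\log\log n$ rounds are necessary and sufficient. For $d=2$, $\kappa\ge2$ and large $n$, the number of rounds is of order $\sqrt\kappa\,\log\log n$.

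## 1. Introduction

Compressed sensing shows that the large coefficients of a signal can be found without searching for them: a few random measurements, all fixed in advance, are enough.

Brugiapaglia, Nobile, Micheletti and Perotto [7] analyzed CORSING, a Petrov-Galerkin method that applies this principle to Partial Differential Equations (PDEs). They proposed it as a non-adaptive alternative to the Adaptive Finite Element Method (AFEM) and its loop

$$\text{SOLVE}\to\text{ESTIMATE}\to\text{MARK}\to\text{REFINE}.$$

Under coherence hypotheses, CORSING recovers an $s$-term approximation from $m$ evaluations of the load, with $m$ linear in $s$ up to logarithms [6]. However, it evaluates the bilinear form $mN$ times, where $N$ is the dimension of a fine uniform trial space. The fixed trial space is named as a drawback in [7], and avoiding the assembly is posed as an open direction in [8].

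This raises a basic question. When evaluations of the operator are counted too, can a non-adaptive method match the best adaptive mesh? If not, how much of the loop must be kept? We answer both questions for diffusion problems with rough coefficients.

*Comparison with other techniques.* The optimality theory of AFEM bounds the number of elements or the total work; see [3], the recent [5, 12], and [4] for discontinuous coefficients that can be approximated in $L^q$. A loop that bisects each marked element a bounded number of times needs at least order $\log n$ iterations to reach $n$ elements. This theory does not say how many iterations are unavoidable.

In information-based complexity, elliptic problems with a fixed operator are treated in [11]. For linear problems on convex symmetric classes, adaptivity gives almost nothing to deterministic methods, but can help randomized ones [16, 17]. The map $A\mapsto u$ is nonlinear, so these results do not apply to it. Limited adaptivity has been studied in sparse recovery [15] and in batched bandits [14], where a $\log\log$ law also appears. We know of no earlier result of this kind for elliptic PDEs.

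*Main contributions of the paper.* Let $\mathcal E(n,R)$ be the smallest worst-case expected energy error of a method that takes $n$ linear measurements in $R$ rounds. The worst case is over symmetric coefficients of contrast at most $\kappa$, bounded loads, and solutions with best mesh approximation rate $r\le 1/d$ (Hypotheses 1 and 2). For $d\ge2$, $\kappa>1$, large $n$ and every $R$, we prove

$$n^{-r(1-\theta_-^R)}\,e^{-4r(\log n)^{2/3}}\;\lesssim\;\mathcal E(n,R)\;\lesssim\;\Big(\frac{n}{\log^4n}\Big)^{-r(1-\theta_+^{\lfloor R/2\rfloor})}.\tag{1}$$

The lower bound allows arbitrary random linear functionals, exact real answers and unlimited computation. It holds with a known smooth load, and for coefficients arbitrarily close to the identity. Thus compressed sensing cannot remove the adaptive loop. The upper bound shows that it can shorten the loop to order $\log\log n$ iterations, and that number is optimal.

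In the plane we also determine the dependence on the contrast (Corollary 5.3). For $\kappa\ge2$, order $\sqrt\kappa\log\log n$ rounds are necessary and sufficient, and a non-adaptive method has rate $O(\kappa^{-1/2})$.

The upper bound combines random residual tests [25, 19], hashing [9] and a weighted form of Meyers' perturbation argument [21]. The lower bound nests neutral inclusions [22], in the spirit of Astala's examples [2]. It borrows round elimination [23], size-biased paths [18], leverage counting [10] and the Gaussian divergence argument of [1]. Its new ingredient is a random perturbation of $A$ that leaves $u$ unchanged, yet hides the relevant part of $A$ from linear measurements.

*Outline of the paper.* Section 2 defines the setting and a procedure working in rounds, which Section 3 analyzes. Section 4 derives a lower bound from a building block called a cell. Section 5 constructs cells for low and high contrast. Section 6 lists what remains open.

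## 2. Compressed solving in rounds

**2.1. Notation.** Let $\mathcal D=(0,1)^d$ with $d\ge2$, and $[k]=\{1,\dots,k\}$. We write $\|\cdot\|_2$ and $\|\cdot\|_{2,\Omega}$ for the $L^2$-norms on $\mathcal D$ and $\Omega$, and $\|v\|:=\|\nabla v\|_2$. Unless stated otherwise, the constants $c$, $C$ and those in $\lesssim$, $\asymp$ depend only on $d$, $r$ and $\kappa$. A dyadic cube $Q$ of level $\ell$ has side $2^{-\ell}$, and $CQ$ is its concentric dilate.

A *mesh* is a conforming triangulation obtained by the bisection rule of [20] from the Kuhn triangulation $\mathcal T_0$ of $\mathcal D$, which has $d!$ simplices. We use the following facts [20, 3, 27].

- Meshes are uniformly shape regular.
- The result $\mathcal T_\ell$ of $d\ell$ uniform bisections is a mesh with $d!$ simplices in each cube of level $\ell$. The mesh $\mathcal T_{\ell+1}$ is the barycentric subdivision of these cubes.
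- Every finite bisection partition has a coarsest conforming refinement, with at most $C$ times as many elements.

A *tree* is a finite set $\mathcal Q$ of dyadic cubes that is closed under taking parents. Its *leaves* are the maximal dyadic cubes not in $\mathcal Q$. Let $\mathcal T(\mathcal Q)$ be the coarsest mesh that refines the barycentric subdivision of each $Q\in\mathcal Q$. Then $\#\mathcal T(\mathcal Q)\lesssim1+\#\mathcal Q$.

The space of continuous piecewise linear functions in $H^1_0(\mathcal D)$ is $V(\mathcal T)$. We set

$$\sigma_k(u):=\min\{\|u-v\|:\ v\in V(\mathcal T),\ \#\mathcal T\le d!\,k\},$$

so that $\sigma_1(u)=\|u\|$. Restricting to meshes coarser than $\mathcal T_L$ defines $\sigma_k^L(u)$.

Finally, $\Pi$ and $P$ are the orthogonal projections of $L^2(\mathcal D;\mathbb R^d)$ onto $\nabla H^1_0(\mathcal D)$ and onto the fields that are piecewise constant on $\mathcal T_L$, respectively.

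**2.2. The reference problem.** We consider

$$\text{find }u\in H^1_0(\mathcal D):\quad a(u,v):=\int_{\mathcal D}A\nabla u\cdot\nabla v=\int_{\mathcal D}fv=:\mathcal F(v),\quad\forall v\in H^1_0(\mathcal D).\tag{2}$$

**2.3. Main hypotheses.** Fix $\kappa>1$ and $0<r\le1/d$.

**Hypothesis 1** (Data). *The matrix field $A$ is measurable and symmetric, $\kappa^{-1/2}I\preceq A\preceq\kappa^{1/2}I$, and $\|f\|_{L^\infty}\le1$.*

**Hypothesis 2** (Compressibility). *The solution fulfills $\sigma_k(u)\le k^{-r}$ for every $k\ge1$.*

A pair $(A,f)$ satisfying both is *admissible*.

**Definition 2.1.** An *$(n,R)$-method* evaluates at most $n$ linear functionals of $(A,f)$, in at most $R$ batches called *rounds*. Each batch depends measurably on a random seed and on the answers of earlier rounds. The output $\widehat u\in H_0^1(\mathcal D)$ depends measurably on the seed and on all answers. We set

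$$\mathcal E(n,R):=\inf_{(n,R)\text{-methods}}\ \sup_{(A,f)\text{ admissible}}\mathbb E\|u-\widehat u\|.$$

Every number $a(\psi,\varphi)$ or $\mathcal F(\varphi)$ is one measurement, so CORSING uses one round. Computations that do not access $(A,f)$ are not counted.

**2.4. The procedure.** Choose $C_0\ge1$ such that, in any mesh, two layers of elements around an element $K\subset Q$ lie in $C_0Q$. Write $Q''\sim Q'$ if $Q''$ has the level of $Q'$ and meets $(C_0+4)Q'$. For a function $E$ on dyadic cubes, define

$$\mu_E(Q):=\sum_{Q'\supseteq Q}\frac{|Q|}{|Q'|}\sum_{Q''\sim Q'}E(Q'').$$

The constants $C_1,C_2,C_3$ below are fixed in Lemma 3.2.

**Algorithm 2.1.**

INPUT: finest level $L\ge1$, number of buckets $b$, number of stages $t_*$.

OUTPUT: $\widehat u=u_{t_*}$.

Set $u_0=0$. For $t=1,\dots,t_*$, perform the following *stage*.

1. **Test selection.** For each level $0\le\ell\le L$, repeat independently $\lceil C_1L\rceil$ times: put each cube of level $\ell$ in one of $b$ buckets, independently and uniformly, and draw a standard Gaussian field $Z$ in the range of $P$. For each bucket, with union $\Omega$, define $\varphi\in H_0^1(\mathcal D)$ by $\nabla\varphi=\Pi(1_\Omega Z)$.
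2. **Residual measurement** (one round). Evaluate $\mathcal F(\varphi)-a(u_{t-1},\varphi)$ for all these tests. Let $\widehat E(Q)$ be the median, over the repetitions, of the squared value for the bucket of $Q$.
3. **Refinement.** Starting from $\mathcal D$, split a cube $Q$ whenever its level is less than $L$ and $\mu_{\widehat E}(Q)>C_2\widehat E(\mathcal D)/b$. The split cubes form a tree $\mathcal Q_t$. Replace it by $\emptyset$ if $\#\mathcal Q_t>C_3L^2b$.
4. **Assembly and recovery** (one round). Compute the Galerkin solution $u_t$ on $\mathcal T(\mathcal Q_1\cup\dots\cup\mathcal Q_t)$.

The stiffness matrices are sparse, so the procedure takes $O(t_*^2L^2b)$ measurements in $2t_*$ rounds.

## 3. Theoretical analysis of the procedure

**3.1. Preliminary results.** Extend functions from $\mathcal D$ to the torus $\mathbb R^d/2\mathbb Z^d$ by reflection. Weights are extended evenly, and vector fields like gradients of odd functions. Then $\Pi$ becomes the Calderón-Zygmund multiplier $k\otimes k/|k|^2$. Let $\mathcal M$ be the Hardy-Littlewood maximal operator on the torus, so that $|Pz|\lesssim\mathcal M|z|$.

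We recall three classical results; see [13, Chapters 2 and 7] for (W1) and (W2), and [26] for (W3).

- **(W1)** If $|\Omega|>0$, then $\rho=(\mathcal M1_\Omega)^{1/2}$ is a Muckenhoupt $A_1$ weight, with constant depending only on $d$. Hence $\mathcal M$, $P$ and $\Pi$ are bounded on $L^2(\rho)$, with bounds depending only on $d$.
- **(W2)** For $h\ge0$, $\int(\mathcal Mz)^2h\lesssim\int z^2\mathcal Mh$.
- **(W3)** An operator of norm at most $1$ on $L^2$ and at most $N$ on $L^2(\rho)$ has norm at most $N^\vartheta$ on $L^2(\rho^\vartheta)$, for $0<\vartheta<1$.

**Lemma 3.1.** *Let $v\in V(\mathcal T)$ and $v_*\in V(\mathcal T_*)$. Call $K\in\mathcal T$ unresolved if it is strictly subdivided in $\mathcal T_*$. There are at most $\#\mathcal T_*$ such elements. If $\Omega$ is their union, together with two layers of neighbors, then*

$$\operatorname{dist}(u,V(\mathcal T))\lesssim\|u-v_*\|+\|\nabla(u-v)\|_{2,\Omega}.$$

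*Proof.* Distinct unresolved elements contain distinct elements of $\mathcal T_*$. The function $z=v_*-v$ is affine on all other elements. Its Scott-Zhang interpolant $I_{\mathcal T}z$ [24] therefore equals $z$ outside the first layer. Local stability gives $\|z-I_{\mathcal T}z\|\lesssim\|\nabla z\|_{2,\Omega}$. Now compare $u$ with $v+I_{\mathcal T}z$. □

Fix a stage $t$ and condition on the earlier ones. Put

$$e=u-u_{t-1},\qquad g=\Pi(A\nabla e),\qquad h=|Pg|^2.$$

**Lemma 3.2.** *For suitable $C_1,C_2,C_3$, with probability at least $1-2^{-L}$, every leaf $Q$ of $\mathcal Q_t$ of level less than $L$ fulfills*

$$\int_{C_0Q\cap\mathcal D}\mathcal Mh\lesssim\frac Lb\|e\|^2.$$

*Proof.* Let $E(Q)=\int_Qh$. The measured value for a bucket is $(g,1_\Omega Z)=(Pg,1_\Omega Z)$. Given the buckets, the value for $Q$ is a centered Gaussian of variance $E(Q)+Y$, where $Y\ge0$ and $\mathbb EY\le E(\mathcal D)/b$. With probability at least $2/3$, its square lies between $cE(Q)$ and $C(E(Q)+E(\mathcal D)/b)$.

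If $C_1$ is large, Hoeffding's inequality and a union bound give the same two bounds for all medians $\widehat E(Q)$, with probability at least $1-2^{-L}$. On this event,

$$\widehat E(\mathcal D)\asymp E(\mathcal D),\qquad\mu_E(Q)\lesssim\mu_{\widehat E}(Q)\lesssim\mu_E(Q)+E(\mathcal D)/b.$$

For large $C_2$, a split cube has $\mu_E(Q)>E(\mathcal D)/b$. The sum of $\mu_E$ over one level is $O(LE(\mathcal D))$. Hence $O(L^2b)$ cubes are split, and the tree is kept if $C_3$ is large. A leaf of level less than $L$ then has $\mu_E(Q)\lesssim\|e\|^2/b$.

Since $h$ is piecewise constant on $\mathcal T_L$,

$$\mathcal Mh(x)\lesssim\sum_{\ell=0}^L2^{d\ell}\int_{\{y\in\mathcal D:\,|y-x|_\infty\le2^{1-\ell}\}}h.$$

Integrate this over $C_0Q\cap\mathcal D$. Each $\ell$ at least the level of $Q$ contributes at most $C\sum_{Q''\sim Q}E(Q'')$. Each smaller $\ell$ contributes at most $C$ times the term of $\mu_E(Q)$ for the ancestor of level $\ell$. The total is $O(L\mu_E(Q))$. □

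**3.2. Non-concentration of the error.** The error cannot concentrate where the maximal function of the residual is small. No regularity of $A$ is needed.

**Proposition 3.3.** *There is $c_d>0$, depending only on $d$, such that the following holds with $\gamma=c_d\kappa^{-1/2}$. For $e\in H^1_0(\mathcal D)$, $g=\Pi(A\nabla e)$ and measurable $\Omega\subset\mathcal D$,*

$$\|\nabla e\|_{2,\Omega}\lesssim\|e\|^{1-2\gamma}\Big(\int_\Omega\mathcal M|Pg|^2\Big)^{\gamma}+\|(I-P)\nabla e\|_2.$$

*The same holds with $P$ replaced by $I$.*

*Proof.* Assume $|\Omega|>0$. Let $\nu=2/(\kappa^{1/2}+\kappa^{-1/2})$ and $q_0=(\kappa-1)/(\kappa+1)$, so that $|I-\nu A|\le q_0$ pointwise. The operator

$$S:=q_0^{-1}P\Pi(I-\nu A)\Pi P$$

is a self-adjoint contraction on $L^2$. Since $\Pi\nabla e=\nabla e$,

$$(I-q_0S)\nabla e=\nu Pg+z,\qquad\|z\|_2\le2\|(I-P)\nabla e\|_2.\tag{3}$$

The generating function of the Chebyshev polynomials $T_j$ gives

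$$(I-q_0S)^{-1}=\frac{I+2\sum_{j\ge1}q^jT_j(S)}{\sqrt{1-q_0^2}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le e^{-2/\sqrt\kappa}.$$

The norm of $T_j(S)$ on $L^2$ is at most $1$. By (W1) and the three-term recurrence, its norm on $L^2(\rho)$ is at most $N^j$, where $N$ depends only on $d$. Choose $c_d<1/8$ with $8c_d\log N\le1$. By (W3), the series converges on $L^2(\rho^{8\gamma})$, with a bound independent of $\Omega$.

We have $\rho=1$ almost everywhere on $\Omega$. Apply the weighted bound to the first term in (3) and the unweighted bound to the second:

$$\|\nabla e\|_{2,\Omega}^2\lesssim\int|Pg|^2(\mathcal M1_\Omega)^{4\gamma}+\|z\|_2^2.$$

By Hölder's inequality and (W2), the integral is at most $C\|Pg\|_2^{2(1-2\gamma)}(\int_\Omega\mathcal M|Pg|^2)^{2\gamma}$. Finally, $\|Pg\|_2\lesssim\|e\|$. The proof for $P=I$ is identical. □

**3.3. Recovery error analysis.**

**Lemma 3.4.** *On the event of Lemma 3.2, for every $k\ge1$,*

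$$\|u-u_t\|\lesssim\sigma_k^L(u)+(Lk/b)^\gamma\|u-u_{t-1}\|.$$

*Proof.* Let $v_*$ attain $\sigma^L_k(u)$. Apply Lemma 3.1 on the mesh of stage $t$, with $v=u_{t-1}$. Each of the $O(k)$ unresolved elements lies in a leaf of $\mathcal Q_t$ of level less than $L$. Thus Lemma 3.2 gives $\int_\Omega\mathcal Mh\lesssim(Lk/b)\|e\|^2$.

Moreover, $v_*-u_{t-1}\in V(\mathcal T_L)$, so $\|(I-P)\nabla e\|_2\le\sigma^L_k(u)$. Proposition 3.3 and Céa's lemma conclude the proof. □

While the error is far above its target, we may take $k\ll b/L$. One stage then gains a power of $b/(Lk)$ instead of a fixed factor.

**Theorem 3.5** (Upper bound). *Let $\theta_+=r/(r+\gamma)$. Under Hypotheses 1 and 2, the upper bound in (1) holds for all $n\ge n_0(d,r,\kappa)$ and $R\ge1$.*

*Proof.* We first bound the depth of the meshes. The field $\Pi(A\nabla u)$ is the gradient of the solution to the Poisson problem with load $f$. It is bounded, because the gradient of the periodic Green function is integrable. Proposition 3.3 with $P=I$ yields $\|\nabla u\|_{2,\Omega}\lesssim|\Omega|^\gamma$.

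Let $\mathcal T_*$ attain $\sigma_k(u)$, and undo its bisections beyond $\mathcal T_L$. The resulting partition is conforming, since its coarsest conforming refinement is coarser than both $\mathcal T_*$ and $\mathcal T_L$. Lemma 3.1 with $v=0$ gives

$$\sigma_k^L(u)\lesssim k^{-r}+(k2^{-dL})^\gamma.$$

Take $L=\lceil C\log n\rceil$ with $C$ large. Then $\sigma_k^L(u)\lesssim k^{-r}$ for $k\le n$, and $2^{-L}\le n^{-2}$.

Let $t_*$ be the smaller of $\lfloor R/2\rfloor$ and $\lceil\log\log n/\log(1/\theta_+)\rceil$. We can choose $b\asymp n/\log^3n$ so that at most $n$ measurements are taken. Put

$$b'=b/L\asymp n/\log^4n,\qquad x_t=\max\{1,(b')^r\|u-u_t\|\}.$$

By Céa's lemma, $x_t\lesssim(b')^r$ always. Apply Lemma 3.4 with $k=\lceil b'/y\rceil$, where $y=x_{t-1}^{1/(r+\gamma)}\lesssim b'$. This gives

$$x_t\lesssim y^r+y^{-\gamma}x_{t-1}=2x_{t-1}^{\theta_+}.$$

If all stages succeed, then $x_{t_*}\le C^{1/(1-\theta_+)}(b')^{r\theta_+^{t_*}}$. This is the desired bound when $t_*=\lfloor R/2\rfloor$. Otherwise $(b')^{\theta_+^{t_*}}\lesssim1$, which is stronger.

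Some stage fails with probability at most $t_*n^{-2}$, and the error is then $O(1)$. □

## 4. A lower bound for arbitrary methods

Throughout, $\tau:=(r+1/2)^{-1}\in[1,2)$. For vectors $G\ne0$ and $y$, the symmetric matrix

$$\mathsf S(G,y):=\frac{y\otimes G+G\otimes y}{|G|^2}-\frac{(y\cdot G)\,G\otimes G}{|G|^4}$$

maps $G$ to $y$ and has norm at most $3|y|/|G|$.

**4.1. Cells.** A cell rescales a constant gradient inside some subcubes, without disturbing the field outside the unit cube.

**Definition 4.1.** A *cell* consists of:

- a vector $\xi\ne0$, and a dyadic grid of $\mathcal D$ with barycentric subdivision $\mathcal T^\circ$;
- $B\ge2$ distinct dyadic cubes $U_1,\dots,U_B$ of side $\lambda$, called *slots*, which are unions of grid cubes and do not cover $\mathcal D$;
- for each $j$ in a finite set $[J]$, a function $w_j\in V(\mathcal T^\circ)$ and a symmetric matrix field $A_j$, piecewise constant on $\mathcal T^\circ$.

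With $G_j=\xi+\nabla w_j$, we require:

1. the eigenvalues of $A_j$ lie in the open interval $(\kappa^{-1/2},\kappa^{1/2})$;
2. $A_jG_j-\xi$, extended by zero, is divergence free in $\mathbb R^d$;
3. on $U_i$ we have $A_j=I$ and $G_j=m_{ji}\xi$, with $m_{ji}>0$;
4. on no element is $G_j$ a multiple of a coordinate vector;
5. the numbers $p_{ji}=(\lambda^{d/2}m_{ji})^\tau$ fulfill $\sum_ip_{ji}=1$ for every $j$;
6. with $\bar p_i=J^{-1}\sum_jp_{ji}$,
$$H:=-\frac1J\sum_{j,i}p_{ji}\log p_{ji}\ <\ H':=-\log\max_i\bar p_i.$$

The *exponent* of the cell is $\theta:=1-H/H'\in(0,1)$.

In this section a cell is fixed, and constants may depend on it. Let $\mathcal X$ be the Euclidean space of symmetric matrix fields that are piecewise constant on $\mathcal T^\circ$ and vanish on the slots. A *state* is a pair $\omega=(j,s)\in[J]\times\{-1,0,1\}$.

**Lemma 4.2.** *For each state $\omega=(j,s)$ there are $w_\omega$, $A_\omega$ and $G_\omega=\xi+\nabla w_\omega$ fulfilling properties 1–3, with the factors $m_{ji}$. For fixed $j$, the three fields $G_\omega$ are distinct. If $N_\omega$ is the orthogonal projection onto $\{X\in\mathcal X:XG_\omega=0\}$, then*

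$$\sum_\omega N_\omega\succeq c_0I\quad\text{for some }c_0>0.\tag{4}$$

*Proof.* On each grid cube outside the slots, let $\pi$ be the distance to the boundary of that cube. Set $\pi=0$ on the slots. Then $\pi\in V(\mathcal T^\circ)$, and outside the slots $\nabla\pi$ is a signed coordinate vector. For small $\varepsilon>0$, put

$$w_\omega=w_j+s\varepsilon\pi,\qquad A_\omega=A_j+\mathsf S\big(G_\omega,A_j(G_j-G_\omega)\big).$$

Then $A_\omega G_\omega=A_jG_j$, and properties 1–3 persist. By property 4, the three vectors $G_{(j,s)}$ are pairwise nonparallel on each element outside the slots.

A symmetric matrix orthogonal to all symmetric $X$ with $XG=0$ has the form $G\otimes y+y\otimes G$. Its quadratic form is therefore divisible by $x\mapsto G\cdot x$. A quadratic form with three pairwise nonproportional linear factors vanishes. Hence the kernels of the $N_\omega$ intersect trivially, which proves (4). □

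**4.2. A random cascade.** Consider the $B$-ary tree of depth $L$. The root $\emptyset$ carries the cube $Q_\emptyset=(1/4,1/2)^d$. If $\Phi_v$ is the homothety from $\mathcal D$ onto $Q_v$, the children of $v$ carry the cubes $\Phi_v(U_i)$.

Give each node an independent uniform state $\omega_v=(j_v,s_v)$ and an independent standard Gaussian $g_v\in\mathcal X$. For $\varsigma>0$, define

$$X_v=A_{\omega_v}-I+\varsigma N_{\omega_v}g_v,\qquad A=I+\sum_vX_v\circ\Phi_v^{-1}.$$

The summands are extended by zero, and their supports do not overlap.

Fix $\phi\in C_c^\infty(\mathcal D)$ with $\nabla\phi=\xi$ on $Q_\emptyset$. Let $f=-m_\emptyset\Delta\phi$, where $m_\emptyset>0$. Set $W_\emptyset=1$ and, for the $i$-th child $v'$ of $v$,

$$m_{v'}=m_vm_{j_vi},\qquad W_{v'}=W_vp_{j_vi}.$$

The weights $W_v$ sum to one at each depth. Since $2/\tau=1+2r$,

$$m_v^2|Q_v|=m_\emptyset^2|Q_\emptyset|\,W_v^{1+2r}.\tag{5}$$

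**Lemma 4.3.** *There is $m_\emptyset>0$, independent of $L$, such that $(A,f)$ is admissible whenever $\kappa^{-1/2}I\preceq A\preceq\kappa^{1/2}I$. The solution is*

$$u=m_\emptyset\phi+\sum_vm_v|Q_v|^{1/d}\,w_{\omega_v}\circ\Phi_v^{-1}.\tag{6}$$

*Proof.* By induction and property 3, the function (6) has gradient $m_vG_{\omega_v}\circ\Phi_v^{-1}$ on $Q_v$ outside the children of $v$. The Gaussian part of $X_v$ annihilates this gradient. Hence

$$A\nabla u=m_\emptyset\nabla\phi+\sum_vm_v(A_{\omega_v}G_{\omega_v}-\xi)\circ\Phi_v^{-1},$$

and property 2 gives (2).

Given $k$, keep in (6) only the nodes with $W_v>1/k$. They form a subtree with $O(k)$ nodes. Indeed, its outside children, including formal ones at depth $L+1$, outnumber its nodes, have total weight one, and each weigh at least $c/k$.

The discarded part is a sum of functions $z_v\in H^1_0(Q_v)$ over the topmost discarded nodes. On such a cube, $\nabla u=m_v\xi+\nabla z_v$ and $f=0$. Testing with $z_v$ gives $\|z_v\|^2\lesssim m_v^2|Q_v|$. By (5), the discarded part has squared norm at most

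$$Cm_\emptyset^2\sum W_v^{1+2r}\le Cm_\emptyset^2k^{-2r}.$$

The terms kept are piecewise linear on a mesh with $O(k)$ elements. Another $O(k)$ elements approximate $\phi$ with error $O(k^{-1/d})$. The case $k=1$ also gives $\|u\|\lesssim m_\emptyset$. Thus $\sigma_k(u)\lesssim m_\emptyset k^{-r}$ for all $k$, and we take $m_\emptyset$ small. □

Now fix $R$ and a large $n$. Set

$$\Gamma=(\log n)^{2/3},\qquad\delta=e^{-\Gamma},\qquad\varsigma=1/\log n,\qquad\Lambda(\ell)=\log n+3\Gamma-H\ell.$$

Define the depths

$$\ell_0=0,\qquad\ell_k=\ell_{k-1}+\big\lceil\max\{\Lambda(\ell_{k-1}),0\}/H'\big\rceil,\qquad L=\ell_R.$$

We will show that $k$ rounds reveal almost nothing about the significant nodes from depth $\ell_k$ on.

If $\Lambda(\ell_{k-1})>0$, then

$$\theta\Lambda(\ell_{k-1})-H\le\Lambda(\ell_k)\le\min\{\theta\Lambda(\ell_{k-1}),\Lambda(\ell_{k-1})-H\}.$$

Since $H=(1-\theta)H'$, induction gives $\Lambda(\ell_k)\ge\theta^k\log n-H'$ for every $k$. Therefore

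$$HL\le(1-\theta^R)\log n+3\Gamma+H'.\tag{7}$$

Also, $\Lambda(\ell_k)\le0$ once $k\ge C\log\log n$.

The tree has at most $n^C$ nodes. By property 1, the Gaussian tail bound and Lemma 4.3, the input is admissible with probability $1-o(1)$. All terms $o(1)$ below are uniform in $R$.

**4.3. Masked nodes.** Fix a deterministic $(n,R)$-method. The answers to any list of measurements have the form $y_0+\sum_vM_vX_v$, with linear maps $M_v$ determined by the list. Define

$$\Sigma_v:=\sum_{v'}M_{v'}N_{\omega_{v'}}M_{v'}^\intercal,$$

where $v'$ ranges over the other nodes at the depth of $v$. Let $\delta'=c_0\delta/(3J)$. We say that $v$ is

- *masked* if $M_vM_v^\intercal\preceq\delta\Sigma_v$;
- *$\omega$-exposed* if $M_vN_\omega M_v^\intercal\npreceq\delta'\Sigma_v$;
- *exposed* if it is $\omega_v$-exposed.

Extending the list keeps unmasked nodes unmasked, and exposed nodes exposed.

**Lemma 4.4.** *An unmasked node is $\omega$-exposed for some $\omega$. A list of at most $n$ measurements exposes at most $2n/\delta'$ nodes at each depth.*

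*Proof.* If $v$ is not $\omega$-exposed for any $\omega$, sum the $3J$ inequalities and use (4).

For the second claim, let $\Sigma=\sum_vM_vN_{\omega_v}M_v^\intercal$, summed over one depth, and let $\Sigma^+$ be its pseudoinverse. An exposed node has

$$\operatorname{tr}(\Sigma^+M_vN_{\omega_v}M_v^\intercal)\ge\delta'/(1+\delta')\ge\delta'/2.$$

These traces are nonnegative and sum to $\operatorname{rank}\Sigma\le n$. □

We now add a random path $V_0=\emptyset,V_1,\dots,V_L$, which the method does not see. Under the law $\mathbb P_\ell$, given all states and Gaussians, the path moves from $v$ to its $i$-th child

- with probability $p_{j_vi}$, if $v$ has depth less than $\ell$;
- with probability $\bar p_i$, otherwise.

Let $\mathcal G_\ell$ be generated by the path and by all states except those of $V_\ell,\dots,V_L$. Averaging over the omitted states shows that $\mathbb P_\ell$ and $\mathbb P_L$ agree on $\mathcal G_\ell$. Under $\mathbb P_\ell$, the omitted states are uniform and independent of $\mathcal G_\ell$.

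Under $\mathbb P_\ell$, the variable $\log W_{V_\ell}$ is a sum of $\ell$ bounded i.i.d. terms of mean $-H$. Since $\ell\lesssim\log n$, Hoeffding's inequality yields

$$\mathbb P_\ell\{|\log W_{V_\ell}+H\ell|>\Gamma\}\le2e^{-c(\log n)^{1/3}}.\tag{8}$$

The *$\ell$-stopped run* executes the method until the measurements chosen so far leave one of $V_\ell,\dots,V_L$ unmasked. It then halts without answering the last round. Given $\mathcal G_\ell$, this rule depends only on the measurements, because the path has one node at each depth.

**Lemma 4.5.** *Condition on $\mathcal G_\ell$. Let $x,x'$ be two values of $(X_{V_i})_{i\ge\ell}$. The corresponding laws of the answers in the $\ell$-stopped run have total variation distance at most $\sqrt\delta\,|x-x'|/(2\varsigma)$.*

*Proof.* Let $g$ collect the Gaussians of all other nodes. The $k$-th scalar answer is $\alpha_k+\langle q_k,g\rangle$ under $x$, and $\alpha_k+\beta_k+\langle q_k,g\rangle$ under $x'$. Here $\alpha_k,\beta_k,q_k$ are functions of the earlier answers.

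The answered list masks every $V_i$ with $i\ge\ell$. Recall that $MM^\intercal\preceq\delta TT^\intercal$ implies $M=TK$ for some $K$ of norm at most $\sqrt\delta$. Apply this at each depth; different depths use disjoint coordinates of $g$. For every possible run, we obtain a vector $z$ with

$$\langle q_k,z\rangle=\beta_k\ \text{ for all answered }k,\qquad|z|\le\sqrt\delta\,|x-x'|/\varsigma.$$

If $q_k$ is a linear combination of its predecessors, then $\beta_k$ is the same combination of its predecessors. That answer is thus the same function of the past under both laws, and can be omitted. By Gram-Schmidt, we may assume the remaining $q_k$ to be orthonormal.

Given the past, each answer is then Gaussian with unit variance, and the two means differ by $\beta_k$. By the chain rule, the Kullback-Leibler divergence equals $\frac12\mathbb E\sum_k\beta_k^2$. Bessel's inequality gives $\sum_k\beta_k^2\le|z|^2$, and Pinsker's inequality concludes the proof. □

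Now average over $x$ and $x'$. Changing the conditional law of the omitted states changes the probability of an event determined by $\mathcal G_\ell$ and the stopped run by at most

$$\zeta:=C\sqrt{\delta(L+1)}/\varsigma\le e^{-\Gamma/3}.\tag{9}$$

For $\ell\le\ell'\le L$, let $\mathcal A(\ell,\ell')$ be the following event: the measurements chosen in the $\ell$-stopped run, including an unanswered last round, leave some $V_i$ with $i\ge\ell'$ unmasked.

**Lemma 4.6.** *If $(\ell'-\ell)H'\ge\Lambda(\ell)$, then $\mathbb P_L(\mathcal A(\ell,\ell'))\lesssim e^{-c(\log n)^{1/3}}$.*

*Proof.* For $i\ge\ell'$, let $\mathcal A_{i,\omega}$ be the event that these measurements make $V_i$ $\omega$-exposed. It is determined by $\mathcal G_\ell$ and the stopped run. By Lemma 4.4, these $O(\log n)$ events cover $\mathcal A(\ell,\ell')$. By (9),

$$\mathbb P_L(\mathcal A_{i,\omega})\le\mathbb P_\ell(\mathcal A_{i,\omega}\mid\omega_{V_i}=\omega)+\zeta\le3J\,\mathbb P_\ell\{V_i\text{ is exposed in the full run}\}+\zeta.$$

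Condition on all states and Gaussians. This fixes the full run, which exposes at most $2n/\delta'$ nodes at depth $i$. Under $\mathbb P_\ell$, a node at depth $i$ with ancestor $v$ at depth $\ell$ is visited with probability at most $W_ve^{-H'(i-\ell)}$.

Outside the event in (8), the probability of visiting an exposed node is therefore at most

$$\frac{2n}{\delta'}\,e^{-H\ell+\Gamma-\Lambda(\ell)}\lesssim e^{-\Gamma}.$$

Summing over $i$ and $\omega$ proves the claim. □

**4.4. Error estimate.**

**Theorem 4.7** (Lower bound). *If a cell with exponent $\theta$ exists, then, for all sufficiently large $n$ and all $R\ge1$,*

$$\mathcal E(n,R)\gtrsim n^{-r(1-\theta^R)}e^{-4r(\log n)^{2/3}}.$$

*This holds even for one fixed smooth load.*

*Proof.* By Fubini's theorem, it suffices to bound the mean error of a deterministic method over the admissible realizations of the cascade. We work under $\mathbb P_L$.

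First, the $L$-stopped run completes with probability $1-o(1)$. If $R>\log n$, then $\Lambda(L)\le0$, and Lemma 4.6 applies to $\mathcal A(L,L)$. If $R\le\log n$, then with probability $1-o(1)$ none of the events $\mathcal A(\ell_{k-1},\ell_k)$, $k\in[R]$, occurs. In that case the first $k$ rounds mask all $V_i$ with $i\ge\ell_k$. Indeed, the claim for $k-1$ implies that the $\ell_{k-1}$-stopped run chooses the measurements of round $k$. Taking $k=R$ proves the assertion.

Next, say that the output *matches* the state $\omega$ at a node $v$ of depth $L$ if

$$\|\nabla\widehat u-m_vG_\omega\circ\Phi_v^{-1}\|_{2,Q_v}<c\,m_v|Q_v|^{1/2}.$$

For small $c$, it matches at most one $s$ for each $j$, hence at most one third of the states. Call $v$ *missed* if the output does not match $\omega_v$. Applying (9) to each value of $\omega_{V_L}$ gives

$$\mathbb P_L\{\text{the stopped run completes and }V_L\text{ is not missed}\}\le\tfrac13+\zeta.$$

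Together with (8), this shows that with probability at least $1/2$ the input is admissible, $V_L$ is missed, and $W_{V_L}\ge e^{-HL-\Gamma}$.

Let $Y\in[0,1]$ be the conditional probability of this event, given all states and Gaussians. Then $\mathbb EY\ge1/2$, and $Y=0$ on inadmissible inputs. On admissible inputs, $Y$ is the total weight of the missed nodes with $W_v\ge e^{-HL-\Gamma}$. By (5),

$$\|u-\widehat u\|^2\gtrsim\sum_{v\text{ missed}}W_v^{1+2r}\ge Ye^{-2r(HL+\Gamma)}.$$

Since $\sqrt Y\ge Y$, the mean error is at least $c\,e^{-r(HL+\Gamma)}$. Estimate (7) concludes the proof. □

## 5. Application to low and high contrast

It remains to construct cells.

**5.1. Arbitrarily low contrast.**

**Proposition 5.1.** *A cell exists for every $d\ge2$, $\kappa>1$ and $0<r\le1/d$.*

*Proof.* Let $\xi=(1,\dots,1)$, $U_+=(1/8,1/4)^d$ and $U_-=(1/2,5/8)^d$. Choose $w\in V(\mathcal T_4)$ and a skew-symmetric matrix field $Z$ with entries in $V(\mathcal T_4)$ such that

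$$w=\pm\xi\cdot x,\qquad Z=\pm\frac{\xi\otimes x-x\otimes\xi}{d-1}\qquad\text{on }U_\pm.$$

The row-wise divergence $z$ of $Z$ equals $\pm\xi$ on $U_\pm$. Its extension by zero is divergence free. For $j=1,2$ and $t>0$, set

$$w_j=(-1)^jtw,\qquad A_j=I+\mathsf S\big(G_j,(-1)^jt(z-\nabla w)\big).$$

Then $A_jG_j=\xi+(-1)^jtz$. On $U_\pm$ we have $A_j=I$ and $G_j=(1\pm(-1)^jt)\xi$. Properties 1–4 hold for all $t$ up to some $t_0\in(0,1)$, for any slots inside $U_\pm$ and a fine enough grid.

Take $B/2$ slots of side $\lambda$ in each of $U_\pm$. Property 5 reads

$$B\lambda^{d\tau/2}\,\frac{(1+t)^\tau+(1-t)^\tau}2=1.$$

If $\tau=1$, then $d=2$, and we take $B=1/\lambda$ and $t=t_0$. If $\tau>1$, the fraction is strictly increasing in $t$. For small dyadic $\lambda$, the equation therefore has a solution with $B$ even and $t\in[t_0/2,t_0]$. The slots fit because $\tau<2$.

Finally, $\bar p$ is uniform while $(p_{ji})_i$ is not. Hence $H<\log B=H'$. □

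**5.2. High contrast in the plane.**

**Proposition 5.2.** *Let $d=2$. There are $\kappa_0$ and $C$, depending only on $r$, such that for $\kappa\ge\kappa_0$ there is a cell with $1-\theta\le C\kappa^{-1/2}$.*

*Proof.* In this proof, constants depend only on $r$. Let $J$ be a large power of two, $\lambda_1=J^{-3}$ and $K=\log(1/\lambda_1)$. Choose $J$ dyadic squares of side $\lambda_1$, with centers $x_j\in[3/8,5/8]^2$ at mutual distance at least $c/J$.

*A radial stretching.* Fix $j$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\lambda_1]$, on $[1/4,\infty)$, and within $\lambda_1$ of each $|x_i-x_j|$, $i\ne j$. The last intervals have total logarithmic length $O(J^2\lambda_1)$. We can thus arrange $\int\chi(\varrho)\,d\varrho/\varrho\ge K-C$. For $0\le t\le1-1/K$, set

$$\psi(\varrho)=\exp\Big(t\int_\varrho^\infty\chi(s)\frac{ds}s\Big),\qquad\Psi_j(x)=x_j+\psi(|x-x_j|)(x-x_j).$$

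This map is smooth and equals the identity near $\partial\mathcal D$. Its derivative is symmetric, with eigenvalues $\psi$ and $(1-t\chi)\psi$, whose ratio is at most $K$. On the $i$-th square the derivative is a constant multiple $\widetilde m_{ji}I$ of the identity, and $\widetilde m_{ji}\lesssim J$ for $i\ne j$.

*Normalization.* The sum $\sum_i(\lambda_1\widetilde m_{ji})^\tau$ is continuous in $t$. It equals $J\lambda_1^\tau\le J^{-2}$ at $t=0$. At $t=1-1/K$ we have $\lambda_1\widetilde m_{jj}\ge e^{-C-1}$, so the sum is at least some $c_1>0$.

Fix a dyadic $\lambda_0<1$ with $\lambda_0^{2-\tau}\le c_1$. For each $j$, choose $t$ so that the sum equals $\lambda_0^{2-\tau}$. Divide each square into $\lambda_0^{-2}$ slots of side $\lambda=\lambda_0\lambda_1$. This gives property 5.

*The coefficients.* Let $\widetilde\Psi_j$ be the nodal interpolant of $\Psi_j$ on a fine mesh $\mathcal T^\circ$, and let $F_j$ be its derivative. Put

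$$w_j=\xi\cdot(\widetilde\Psi_j-\mathrm{id}),\qquad A_j=(\det F_j)F_j^{-1}F_j^{-\intercal}.$$

Then $G_j=F_j^\intercal\xi$ and $A_jG_j=(\operatorname{adj}F_j)\xi$. Property 2 is Piola's identity. Property 3 holds because the interpolation is exact on the squares. Property 4 holds for generic $\xi$, since the $F_j$ take finitely many invertible values.

For a fine enough mesh, the eigenvalues of $A_j$ lie in $[1/(2K),2K]$. As $K=3\log J$, we can obtain property 1 with $\log J\asymp\sqrt\kappa$.

*The exponent.* For each $j$, the slots outside the $j$-th square have total weight $O(J\cdot J^{-2\tau})=O(1/J)$. Hence

$$H\le\log\lambda_0^{-2}+\log2+O(J^{-1}\log J)\lesssim1,\qquad\max_i\bar p_i\lesssim1/J.$$

Thus $H'\ge\log J-C$. For large $\kappa$, property 6 holds and $H/H'\lesssim\kappa^{-1/2}$. □

**5.3. The number of rounds.** Fix $q>4r$. Let $R_*(n)$ be the least $R$ such that $\mathcal E(n,R)\le n^{-r}(\log n)^q$.

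**Corollary 5.3.** *Let $d\ge2$, $\kappa>1$ and $0<r\le1/d$. For $n\ge n_0(d,r,\kappa,q)$, estimate (1) holds for every $R\ge1$, and*

$$R_*(n)\asymp\log\log n.$$

*If $d=2$ and $\kappa\ge2$, then*

$$c\sqrt\kappa\,\log\log n\le R_*(n)\le C\sqrt\kappa\,\log\log n,$$

*where $c$ and $C$ depend only on $r$. In this case, for fixed $R$, the algebraic convergence rate of $\mathcal E(n,R)$ is at most $CR/\sqrt\kappa$.*

*Proof.* Theorems 3.5 and 4.7 and Proposition 5.1 give (1), where $\theta_-$ is the exponent of any cell. The upper bound in (1) gives

$$R_*(n)\le2\Big\lceil\frac{\log\log n}{\log(1/\theta_+)}\Big\rceil.$$

The lower bound forces $\theta_-^{R_*(n)}\log n\lesssim(\log n)^{2/3}$. For large $n$, this implies

$$R_*(n)\ge\frac{\log\log n}{4\log(1/\theta_-)}.$$

We have $\log(1/\theta_+)=\log(1+\gamma/r)\ge c\kappa^{-1/2}$, with $c$ independent of $\kappa$.

For $d=2$ and $\kappa\ge2$, we can choose a cell with $\log(1/\theta_-)\le C\kappa^{-1/2}$. For large $\kappa$ this is Proposition 5.2. In the remaining bounded range, use the cell of Proposition 5.1 for contrast $2$. The last claim follows from $1-\theta_-^R\le R\log(1/\theta_-)$. □

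## 6. Conclusions

For rough diffusion problems, random tests cannot replace adaptivity once access to the operator is counted. They do reduce it to order $\log\log n$ rounds, at a logarithmic cost in accuracy. The obstruction comes from the coefficient alone: the size of the gradient in a small cube is a product of factors set at all coarser scales, and each round can follow this product only a limited number of scales further.

Several questions remain open. The lower bound uses matrix-valued coefficients, and we have not proved it for scalar ones. It covers linear measurements, and so excludes estimators that receive nonlinear functionals of the data, such as local norms. The factor $\sqrt\kappa$ is shown to be necessary only for $d=2$. The constants $\theta_\pm$ and the subalgebraic factors in (1) are not matched. Finally, we count measurements only, and make no claim about the arithmetic cost of constructing and integrating the test functions.
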